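# A Short Proof of Uniform Consistency for Density Ratio-Free Doubly Robust Proxy Causal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy Causal Learning (PCL) estimates causal effects from two proxies of a hidden confounder. Bozkurt, Zenati, Meunier, Xu and Gretton introduced two doubly robust kernel estimators of the dose-response curve in this setting. Their main theorem states that both converge uniformly, almost surely. Its proof rests on four earlier convergence theorems, one for each type of component estimator. We give a self-contained proof that replaces all four by one identity for regularized linear systems and one moment count. It uses no exponential concentration inequality, and consistency follows without source or eigenvalue conditions. Under those conditions, the same two lemmas also give the convergence rates.

## 1 Introduction and related works

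In an observational study, the effect of a *treatment* on an outcome can be obscured by confounders that were never recorded. PCL addresses this with a treatment proxy $Z$ and an outcome proxy $W$. Miao et al. [2] identified the causal effect through an *outcome bridge function*. Kernel estimators of this function include the kernel proxy variable (KPV) and proximal maximum moment restriction (PMMR) methods of Mastouri et al. [3], and the method of Singh [4]. Cui et al. [5] introduced a *treatment bridge function*, and combined the two bridges into a doubly robust estimator for binary treatments. The kernel alternative proxy (KAP) method [6] learns a treatment bridge for general treatments without estimating a density ratio.

Bozkurt et al. [1] paired KAP with KPV and with PMMR, obtaining the estimators DRKPV and DRPMMR. Their main result is almost sure uniform consistency [1, Theorems 4.1 and 4.2], with rates in [1, Theorems E.27 and E.28]. The proof reduces the error to the errors of the fitted components. It then quotes a theorem for KPV [3, Theorem 7], one for PMMR [3, Theorem 3], one for KAP [6, Theorem 12.21], and one for vector-valued regression [7, Theorem 3]. Most of the work lies in these results. The last, for example, follows the integral operator method of [8, 9], with Bernstein inequalities for both vectors and operators.

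We know of no other proof for these estimators. Related analyses cover two-stage kernel instrumental regression [10, 11] and a neural doubly robust PCL estimator [12]. Mourtada and Rosasco [13] give an elementary analysis of the prediction error of a single ridge regression.

Our argument starts from the observation that every fitted component solves a system $(\hat S+\lambda)\hat f=\hat b$. We compare $\hat f$ directly with its target, and invert only the population operator $S+\lambda$. This avoids intermediate regularized or oracle solutions, bounds on the inverse of a random operator, and independence between stages.

The tools are classical. Perturbation of Tikhonov equations is used in [14, 15], and controlling $(S+\lambda)^{-1}(\hat S-S)$ through the effective dimension goes back to Caponnetto and De Vito [8]. Our moment bound is a simple inequality of Rosenthal type [16]; see [17, 18] for sharper results on U-statistics. Least-norm targets are used as in [6, 10]. The product formula for the bias and the final substitution step are those of [1, Lemmas E.22–E.24]. All of these steps are proved below.

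This note contributes: (i) a single short argument for all components of both algorithms; (ii) almost sure uniform consistency under weaker hypotheses; and (iii) a derivation of the rates from the same argument.

Section (2) sets up identification, Section (3) writes the algorithms as linear systems, Section (4) states the results, and Section (5) concludes. The proofs are in the Supplementary Material (S.M.).

## 2 Problem setting and identification

Let $A\in\mathcal A$ be the treatment, $Y\in\mathbb R$ the outcome and $U$ the hidden confounder. Write $\mathbb E_a=\mathbb E[\,\cdot\mid A=a]$. In this section, $Y$ and all functions are square integrable given $A=a$.

**Definition 2.1.** The dose-response curve is $\theta(a)=\mathbb E\big[\mathbb E[Y\mid A=a,U]\big]$.

**Assumption 2.2** (Proxies). We have $Y\perp Z\mid U,A$ and $W\perp Z\mid U,A$ and $W\perp A\mid U$. For every $a$, if $\mathbb E_a[\ell(U)\mid Z]=0$ almost surely, then $\ell(U)=0$ almost surely.

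### 2.1 Bridge functions

An outcome bridge $h_0$ and a treatment bridge $\varphi_0$ are solutions of

$$
\mathbb E_a[Y-h_0(W,a)\mid Z]=0,\qquad \mathbb E_a[\varphi_0(Z,a)\mid W]=r(W,a). \tag{1}
$$

Here $r(w,a)=p(w)p(a)/p(w,a)$ is the density of the law of $W$ relative to its law given $A=a$. Thus $\mathbb E_a[r(W,a)\ell(W)]=\mathbb E[\ell(W)]$.

### 2.2 Doubly robust proximal identification

Define $\theta^{\rm DR}(a;h,\varphi)=\mathbb E[h(W,a)]+\mathbb E_a[\varphi(Z,a)(Y-h(W,a))]$.

**Theorem 2.3** (Product formula [1]). *Let Assumption (2.2) hold, and let $h_0,\varphi_0$ solve Equation (1). For all $h$ and $\varphi$,*

$$
\theta(a)-\theta^{\rm DR}(a;h,\varphi)=\mathbb E_a\big[(\varphi-\varphi_0)(Z,a)\,(h-h_0)(W,a)\big]. \tag{2}
$$

In particular, $\theta^{\rm DR}=\theta$ when either argument is a bridge function, which is [1, Theorem 2.7]. The proof is in S.M. (A).

## 3 Nonparametric kernel methods

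### 3.1 Reproducing kernel Hilbert spaces

For $\mathcal F\in\{\mathcal A,\mathcal W,\mathcal Z\}$, let $\mathcal H_{\mathcal F}$ be a reproducing kernel Hilbert space with feature map $\phi_{\mathcal F}$. Double subscripts denote tensor products, as in $\phi_{\mathcal{WA}}(w,a)=\phi_{\mathcal W}(w)\otimes\phi_{\mathcal A}(a)\in\mathcal H_{\mathcal{WA}}$. We identify $u\otimes v$ with the operator $g\mapsto\langle v,g\rangle u$. Norms of operators are Hilbert–Schmidt norms unless marked "op".

**Assumption 3.1** (Kernels). Each $\mathcal F$ is Polish, and each feature $\phi_{\mathcal F}(f)$ is a continuous function of norm at most $\kappa$.

### 3.2 Doubly robust algorithms as linear systems

The data are $t$ independent copies of $(Y,Z,W,A)$. Stage $j$ uses a subsample of size $N_j$, and $\hat{\mathbb E}$ denotes the average over that subsample. Subsamples are chosen independently of the data and may overlap. We take $t^c\le N_j\le t$ for some $c>0$. This covers data reuse, as well as the equal splits and the power-law splits of [1].

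Up to a constant, each stage minimizes $\langle f,\hat S_jf\rangle-2\langle f,\hat b_j\rangle+\lambda_j\|f\|^2$ for a positive semi-definite $\hat S_j$. Its output therefore solves

$$
(\hat S_j+\lambda_j)\hat f_j=\hat b_j. \tag{3}
$$

**Regressions.** Four stages regress a response $v$ on a feature $x$:

| $j$ | inputs | feature $x$ | response $v$ |
|---|---|---|---|
| $h1$ | $Z,A$ | $\phi_{\mathcal{ZA}}(Z,A)$ | $\phi_{\mathcal W}(W)$ |
| $\varphi1$ | $W,A$ | $\phi_{\mathcal{WA}}(W,A)$ | $\phi_{\mathcal Z}(Z)$ |
| $\varphi3$ | $A$ | $\phi_{\mathcal A}(A)$ | $Y\phi_{\mathcal Z}(Z)$ |
| DR | $A$ | $\phi_{\mathcal A}(A)$ | $\phi_{\mathcal{ZW}}(Z,W)$ |

Here $\hat S_j=\hat{\mathbb E}[x\otimes x]$ and $\hat b_j=\hat{\mathbb E}[x\otimes v]$, with expectations $S_j$ and $b_j$. The fitted regression operator is $\hat C_j=\hat f_j^*$.

**Assumption 3.2** (Well-specified model). For each regression that the algorithm uses, there is a Hilbert–Schmidt operator $C_j$ with $\mathbb E[v\mid\text{inputs}]=C_jx$. Equation (1) has solutions $h_0\in\mathcal H_{\mathcal{WA}}$ and $\varphi_0\in\mathcal H_{\mathcal{ZA}}$.

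Conditioning on the inputs gives $S_jC_j^*=b_j$.

**Second stages of KPV and KAP.** For $j=h2$ and $j=\varphi2$, let $j^-$ denote the corresponding first stage, $h1$ or $\varphi1$. The features are, respectively,

$$
x(z,a)=C_{h1}\phi_{\mathcal{ZA}}(z,a)\otimes\phi_{\mathcal A}(a),\qquad x(w,a)=C_{\varphi1}\phi_{\mathcal{WA}}(w,a)\otimes\phi_{\mathcal A}(a).
$$

Define $\hat x$ by putting $\hat C_{j^-}$ in place of $C_{j^-}$. Then $\hat S_j=\hat{\mathbb E}[\hat x\otimes\hat x]$ and $S_j=\mathbb E[x\otimes x]$. The right-hand sides are

$$
\hat b_{h2}=\hat{\mathbb E}[Y\hat x],\qquad b_{h2}=\mathbb E[Yx],
$$

$$
\hat b_{\varphi2}=\frac1{N_{\varphi2}(N_{\varphi2}-1)}\sum_{i\ne l}\hat x(w_l,a_i),\qquad b_{\varphi2}=\mathbb E[x(W',A)]=\mathbb E[rx],
$$

where $W'$ is an independent copy of $W$. By Equation (1), $\langle h_0,x\rangle=\mathbb E[Y\mid Z,A]$ in the first case and $\langle\varphi_0,x\rangle=r$ in the second. Hence $S_{h2}h_0=b_{h2}$ and $S_{\varphi2}\varphi_0=b_{\varphi2}$.

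**PMMR.** Let $T=\mathbb E[\phi_{\mathcal{ZA}}\otimes\phi_{\mathcal{WA}}]$ and $g=\mathbb E[Y\phi_{\mathcal{ZA}}]$, with sample versions $\hat T$ and $\hat g$. PMMR minimizes $\|\hat Th-\hat g\|^2+\lambda_{\rm MMR}\|h\|^2$, so

$$
\hat S_{\rm MMR}=\hat T^*\hat T,\quad \hat b_{\rm MMR}=\hat T^*\hat g,\qquad S_{\rm MMR}=T^*T,\quad b_{\rm MMR}=T^*g.
$$

Equation (1) gives $Th_0=g$, and hence $S_{\rm MMR}h_0=b_{\rm MMR}$.

**The estimators.** Both algorithms use the stages $\varphi1,\varphi2,\varphi3$ and DR, and set $\hat\varphi=\hat f_{\varphi2}$. DRKPV adds $h1,h2$, while DRPMMR adds MMR. We let the index $h$ stand for $h2$ or MMR accordingly, and set $\hat h=\hat f_h$. Let $\mu_W=\mathbb E[\phi_{\mathcal W}(W)]$, with full-sample mean $\hat\mu_W$. Writing $\hat h_a=\hat h(\cdot,a)$ and $\hat\varphi_a=\hat\varphi(\cdot,a)$, the output of [1, Algorithm 1] is

$$
\hat\theta(a)=\langle\hat h_a,\hat\mu_W\rangle+\langle\hat\varphi_a,\hat C_{\varphi3}\phi_{\mathcal A}(a)\rangle-\langle\hat\varphi_a\otimes\hat h_a,\hat C_{\rm DR}\phi_{\mathcal A}(a)\rangle. \tag{4}
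$$

**Targets.** Each $S_j$ is positive semi-definite and trace class, and we have seen that $S_jf=b_j$ is solvable. Let $f_j$ be the least-norm solution, so that $f_j\perp\ker S_j$. For $j\neq{\rm MMR}$, any two solutions agree on the feature $x$ almost surely. We therefore take $C_j=f_j^*$ and $\varphi_0=f_{\varphi2}$, and for DRKPV also $h_0=f_{h2}$.

As in [1], Equation (1) and the identities defining $C_{\varphi3}$ and $C_{\rm DR}$ are read as holding at every $a$ for these targets. If they are only granted almost everywhere, the proofs are unchanged, and $a$ ranges over the set of full measure on which they hold.

## 4 Consistency results

**Theorem 4.1** (Uniform consistency). *Let Assumptions (2.2), (3.1) and (3.2) hold, and let $Y$ have finite moments of all orders. For both DRKPV and DRPMMR, there are deterministic regularizers $\lambda_j\to0$ such that*

$$
\sup_{a\in\mathcal A}|\hat\theta(a)-\theta(a)|\longrightarrow0\quad\text{almost surely as }t\to\infty .
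$$

**Remark 4.2.** This contains [1, Theorems 4.1 and 4.2], whose noise condition implies that $Y$ has all moments (S.M. (B.4)). The existence of $C_{\rm DR}$ is assumed in [1, Section 3.2 and Assumption E.20] and is used in the proof there, although the two theorem statements do not repeat it. S.M. (C) shows that it cannot be omitted.

For rates, we add the remaining hypotheses of [1].

**Assumption 4.3** (Regularity).

- *Noise.* For some $L$ and all integers $q\ge2$, $\mathbb E[(Y-\mathbb E[Y\mid A])^q\mid A]\le q!\,L^q$.
- *Source.* Each $f_j=S_j^{(\beta_j-1)/2}g_j$, with $\|g_j\|<\infty$ and $\beta_j\in(1,3]$.
- *Eigenvalues.* The $i$-th eigenvalue of $S_j$ is $O(i^{-1/p_j})$, with $p_j\in(0,1]$. We set $p_{\rm MMR}=1$, for which this is automatic.

Put $\rho_j=\lambda_j^{(\beta_j-1)/2}$, and choose

$$
\lambda_j\asymp\begin{cases}\max\big\{N_j^{-1/(\beta_j+p_j)},\ \rho_{j^-}^{\,2/(\beta_j+1)}\big\},& j\in\{h2,\varphi2\},\\[2pt] N_j^{-1/(\beta_j+p_j)},&\text{otherwise.}\end{cases} \tag{5}
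$$

**Theorem 4.4** (Rates). *Let Assumptions (2.2), (3.1), (3.2) and (4.3) hold. Then the conclusion of Theorem (4.1) holds with the regularizers (5).*

*For DRPMMR, suppose further that $f_{\rm MMR}$ is an outcome bridge. Then, for both algorithms and every $a$,*

$$
|\hat\theta(a)-\theta(a)|=O_p\big(\rho_h\,\rho_{\varphi2}+\rho_{\varphi3}+\rho_{\rm DR}\big). \tag{6}
$$

*For DRPMMR, the same bound holds for the supremum over $a$. For DRKPV, it holds for the supremum if each $\mathbb E[|Y|^q\mid Z,A]$ is bounded, and in general with $\rho_h\log t$ in place of $\rho_h$.*

**Remark 4.5** (Comparison with the rates of [1]). For a second stage, write $m=N_j$ and suppose that $N_{j^-}=m^{\iota(\beta_{j^-}+p_{j^-})/(\beta_{j^-}-1)}$, as in [1]. Then $\rho_{j^-}\asymp m^{-\iota/2}$, and

$$
\lambda_j\asymp m^{-\min\{\iota/(\beta_j+1),\ 1/(\beta_j+p_j)\}}.
$$

These are the regularizers of [1], and Equation (6) collects the six cases of its Theorems E.27 and E.28. Four details differ.

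- The displays there use the exponent of $\rho_{\varphi3}$ for $\rho_{\rm DR}$ as well, which is justified when $\beta_{\rm DR}\ge\beta_{\varphi3}$. We keep both terms.
- Case (i) of Theorem E.28 prints the denominator $\beta_{\varphi2}+p_{\varphi2}$ where the KAP bound that it uses has $\beta_{\varphi2}+1$. We obtain the latter.
- The proof of Theorem E.28 treats $f_{\rm MMR}$ as an outcome bridge. We state this as a hypothesis for the rate only. It holds when $\mathcal H_{\mathcal{ZA}}$ is dense in $L^2(P_{Z,A})$.
- The rates are displayed pointwise in [1], but are described as uniform in its main text. Our uniform DRKPV rate has no logarithm for bounded $Y$, the setting of [3], or when the noise condition holds given $(Z,A)$.

## 5 Discussion and conclusion

The consistency of DRKPV and DRPMMR needs no separate theory for their components. A second stage is a regression with perturbed coefficients, the KAP right-hand side is an average over pairs, and the PMMR coefficients are products of averages. One identity and one moment bound handle all three.

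The argument uses well-specification throughout, so it does not replace the results of [7, 9] for targets outside the hypothesis space. We also do not determine whether the logarithm in the uniform DRKPV rate is needed when the noise is controlled only given $A$.

## References

[1] B. Bozkurt, H. Zenati, D. Meunier, L. Xu, A. Gretton. Density ratio-free doubly robust proxy causal learning. *NeurIPS*, 2025. arXiv:2505.19807.

[2] W. Miao, Z. Geng, E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.

[3] A. Mastouri, Y. Zhu, L. Gultchin, A. Korba, R. Silva, M. Kusner, A. Gretton, K. Muandet. Proximal causal learning with kernels: two-stage estimation and moment restriction. *ICML*, 2021.

[4] R. Singh. Kernel methods for unobserved confounding: negative controls, proxies, and instruments. arXiv:2012.10315.

[5] Y. Cui, H. Pu, X. Shi, W. Miao, E. Tchetgen Tchetgen. Semiparametric proximal causal inference. *JASA*, 2024.

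[6] B. Bozkurt, B. Deaner, D. Meunier, L. Xu, A. Gretton. Density ratio-based proxy causal learning without density ratios. *AISTATS*, 2025. arXiv:2503.08371.

[7] Z. Li, D. Meunier, M. Mollenhauer, A. Gretton. Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. *JMLR*, 2024.

[8] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 2007.

[9] S. Fischer, I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *JMLR*, 2020.

[10] D. Meunier, Z. Li, T. Christensen, A. Gretton. Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.

[11] G. Baquet, G. Van Bever. Nonparametric instrumental kernel regression: the well- and misspecified setting under general link conditions. arXiv:2611.21391.

[12] B. Bozkurt, A. Galashov, D. Meunier, Z. Shen, A. Gretton, H. Zenati. Doubly robust proxy causal learning with neural mean embeddings. arXiv:2605.09514.

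[13] J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564.

[14] E. De Vito, L. Rosasco, A. Caponnetto. Discretization error analysis for Tikhonov regularization. *Analysis and Applications*, 2006.

[15] S. Smale, D.-X. Zhou. Learning theory estimates via integral operators and their approximations. *Constructive Approximation*, 2007.

[16] H. P. Rosenthal. On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 1970.

[17] E. Giné, R. Latała, J. Zinn. Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, 2000.

[18] R. Adamczak, R. Latała. The LIL for U-statistics in Hilbert spaces. arXiv:0704.1643.

---

# Supplementary Material

Section (A) proves the product formula. Sections (B.1)–(B.3) prove Theorem (4.1), and Section (B.4) adds the rates. Section (C) gives the example mentioned in Remark (4.2).

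## A Doubly robust identification

*Proof of Theorem (2.3).* Fix $a$, and let $\ell(U)=\mathbb E_a[Y\mid U]-\mathbb E[h_0(W,a)\mid U]$. The conditional independences give $\mathbb E_a[\ell(U)\mid Z]=\mathbb E_a[Y-h_0\mid Z]=0$. Hence $\ell(U)=0$, and averaging over $U$ gives $\theta(a)=\mathbb E[h_0(W,a)]$, as in [2].

By the two parts of Equation (1),

$$
\mathbb E_a[\varphi(Y-h)]=\mathbb E_a[\varphi(h_0-h)],\qquad \mathbb E[(h_0-h)(W,a)]=\mathbb E_a[\varphi_0(h_0-h)].
$$

Subtracting the first identity from the second gives Equation (2). ∎

## B Consistency results

Constants in $\lesssim$ are deterministic and independent of $t$. They may depend on the order of a moment.

Write $X_t=O_*(u_t)$ if $\mathbb E|X_t|^q\lesssim u_t^q$ for every $q\ge1$. This implies $X_t=O_p(u_t)$. It also implies

$$
X_t=o(t^\eta u_t)\quad\text{almost surely, for every }\eta>0, \tag{7}
$$

by the Borel–Cantelli lemma, because $\mathbb P(|X_t|>t^{\eta/2}u_t)\lesssim t^{-q\eta/2}$ is summable for large $q$.

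### B.1 Two elementary lemmas

**Lemma B.1** (Perturbation). *Let $S$ be positive semi-definite, $\lambda>0$, $Sf=b$ and $(\hat S+\lambda)\hat f=\hat b$. Put $R=(S+\lambda)^{-1}$ and $e=\|R(\hat S-S)\|+\|R(\hat b-b)\|$. If $e\le1/2$, then*

$$
\|\hat f-f\|\le2\|\lambda Rf\|+2(1+\|f\|)\,e .
$$

*Proof.* Subtracting the two equations and applying $R$ gives

$$
\hat f-f=R(\hat b-b)-R(\hat S-S)\hat f-\lambda Rf. \tag{8}
$$

Thus $\|\hat f-f\|\le e\,(1+\|f\|+\|\hat f-f\|)+\|\lambda Rf\|$. Move $e\|\hat f-f\|$ to the left. ∎

**Lemma B.2** (Moments). *Let $O_1,\dots,O_N$ be i.i.d., let $\xi_{il}=\xi(O_i,O_l)$ take values in a separable Hilbert space, and let $\bar\xi$ be the average of $\xi_{il}$ over $i\ne l$. Here $N\ge2$, $\xi$ and $\sigma>0$ may depend on $t$. If*

$$
\mathbb E\|\xi_{12}\|^q\lesssim N^{q-1}\sigma^q\quad\text{for every integer }q\ge2,
$$

*then $\|\bar\xi-\mathbb E\bar\xi\|=O_*(\sigma)$.*

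*Proof.* Centering at most doubles each $L^q$ norm, so assume $\mathbb E\xi_{12}=0$. Expand $\|\sum_{i\ne l}\xi_{il}\|^{2s}$ into products of $s$ inner products. View the $2s$ index pairs of a term as the edges of a multigraph. Distinct connected components involve independent observations. If some component is a single edge, the term has mean zero, since it is linear in that factor.

Otherwise, let the components have $q_1,\dots,q_k\ge2$ edges. By Cauchy–Schwarz, independence and Hölder's inequality, the mean of the term has absolute value at most

$$
\prod_{i=1}^k\mathbb E\|\xi_{12}\|^{q_i}\lesssim N^{2s-k}\sigma^{2s}.
$$

Such a graph has at most $2s+k$ vertices, so there are $O(N^{2s+k})$ terms with $k$ components. The total is $O(N^{4s}\sigma^{2s})$. Divide by $(N(N-1))^{2s}$. ∎

Ordinary sample means are the case where $\xi$ ignores its second argument. If $\xi$ is fixed and has all moments, the lemma applies with $\sigma=N^{-1/2}$.

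### B.2 Error of the doubly robust estimators

Let $R_j=(S_j+\lambda_j)^{-1}$, so that $\|R_j\|_{\rm op}\le1/\lambda_j$. Let $B_j=\|\lambda_jR_jf_j\|$. On an eigenspace of $S_j$ with eigenvalue $\nu>0$, the operator $\lambda_jR_j$ multiplies by $\lambda_j/(\nu+\lambda_j)$. Since $f_j\perp\ker S_j$, dominated convergence gives

$$
B_j\to0\quad\text{as }\lambda_j\to0. \tag{9}
$$

For a second stage, let $\tilde S_j,\tilde b_j$ be the averages $\hat S_j,\hat b_j$ formed with $x$ in place of $\hat x$. For a regression, let $\tilde S_j=\hat S_j$ and $\tilde b_j=\hat b_j$. In both cases their means are $S_j$ and $b_j$. Define the sampling errors

$$
d_j=\|R_j(\tilde S_j-S_j)\|+\|R_j(\tilde b_j-b_j)\|,\qquad d_{\rm MMR}=\frac{\|\hat T-T\|+\|\hat g-g\|}{\lambda_{\rm MMR}}.
$$

Set $\epsilon_j=B_j+d_j+\epsilon_{j^-}/\lambda_j$ for a second stage, and $\epsilon_j=B_j+d_j$ otherwise.

**Lemma B.3.** *Under the hypotheses of Theorem (4.1), suppose that every $\epsilon_j\to0$ almost surely. Then almost surely, for all large $t$, we have $\|\hat f_j-f_j\|\lesssim\epsilon_j$ for every $j$, and*

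$$
\sup_a|\hat\theta(a)-\theta(a)|\lesssim\big(\epsilon_h+\|f_h-h_0\|\big)\,\epsilon_{\varphi2}+\epsilon_{\varphi3}+\epsilon_{\rm DR}+\|\hat\mu_W-\mu_W\|. \tag{10}
$$

*Proof.* For the first claim, it suffices to check that $e\lesssim\epsilon_j$ in Lemma (B.1). For a regression, $e=d_j$. For PMMR, $\|T\|,\|\hat T\|\le\kappa^4$ and

$$
\hat T^*\hat T-T^*T=\hat T^*(\hat T-T)+(\hat T-T)^*T,\qquad \hat T^*\hat g-T^*g=\hat T^*(\hat g-g)+(\hat T-T)^*g,
$$

so $e\lesssim d_{\rm MMR}$.

For a second stage, the regression case gives $\sup\|\hat x-x\|\le\kappa^3\|\hat C_{j^-}-C_{j^-}\|\lesssim\epsilon_{j^-}$. In particular, $x$ and $\hat x$ are uniformly bounded for large $t$. Also $\hat{\mathbb E}|Y|\to\mathbb E|Y|$ almost surely, by Lemma (B.2) and Equation (7). Comparing the averages term by term gives

$$
\|\hat S_j-\tilde S_j\|+\|\hat b_j-\tilde b_j\|\lesssim\epsilon_{j^-}. \tag{11}
$$

Hence $e\lesssim d_j+\epsilon_{j^-}/\lambda_j\le\epsilon_j$, which proves the first claim.

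It follows that $\|\hat h_a\|\le\kappa\|\hat h\|\lesssim1$, and likewise $\|\hat\varphi_a\|\lesssim1$. Replacing $\hat\mu_W,\hat C_{\varphi3},\hat C_{\rm DR}$ by their targets turns Equation (4) into $\theta^{\rm DR}(a;\hat h,\hat\varphi)$, with $\hat h$ and $\hat\varphi$ held fixed inside the expectations. By Cauchy–Schwarz,

$$
\sup_a|\hat\theta(a)-\theta^{\rm DR}(a;\hat h,\hat\varphi)|\lesssim\|\hat\mu_W-\mu_W\|+\epsilon_{\varphi3}+\epsilon_{\rm DR}. \tag{12}
$$

Equation (2) bounds the remaining error by $\kappa^4\|\hat h-h_0\|\|\hat\varphi-\varphi_0\|$. This proves Equation (10). ∎

### B.3 Uniform consistency

*Proof of Theorem (4.1).* The averages $\tilde S_j,\tilde b_j,\hat T,\hat g$ and $\hat\mu_W$ have fixed summands with all moments. By Lemma (B.2),

$$
d_j=O_*\big(N_j^{-1/2}/\lambda_j\big),\qquad \|\hat\mu_W-\mu_W\|=O_*(t^{-1/2}).
$$

Since $N_j\ge t^c$, Equation (7) shows that $d_j=o(N_j^{-1/5})$ almost surely whenever $\lambda_j\ge N_j^{-1/4}$.

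Outside the second stages, take $\lambda_j=N_j^{-1/4}$. Then eventually $\epsilon_j\le u_j:=B_j+N_j^{-1/5}$. The sequence $u_j$ is deterministic and tends to zero by Equation (9).

For a second stage, take $\lambda_j=N_j^{-1/4}+u_{j^-}^{1/2}$. Then eventually $\epsilon_j\le B_j+d_j+u_{j^-}^{1/2}$, which tends to zero. Lemma (B.3) therefore applies, and the right side of Equation (10) tends to zero almost surely. ∎

### B.4 Convergence rates

*Proof of Theorem (4.4).* We now apply Lemma (B.2) with $R_j$ inside the average. We drop the index $j$ when no confusion can arise.

**Noise.** The function $\mathbb E[Y\mid A]=\mathbb E[h_0(W,A)\mid A]$ is bounded. Summing the even moments of Assumption (4.3) in the series for $\cosh$ therefore gives $\mathbb E[\exp(\alpha|Y|)\mid A]\lesssim1$ for some $\alpha>0$. In particular, $Y$ has all moments. With $K=(2/\alpha)\log t$, we also get

$$
\mathbb E\big[|Y|^q\,\mathbf 1\{|Y|>K\}\big]\lesssim1/t\lesssim\lambda. \tag{13}
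$$

**Bias.** For $s\in[0,1]$ and $\nu>0$, we have $\lambda\nu^s/(\nu+\lambda)\le\lambda^s$. The source condition thus gives $B_j\lesssim\rho_j$.

**Sampling error.** Let $\sigma_j=(N_j\lambda_j^{1+p_j})^{-1/2}$. Section (B.3) already gives $d_{\rm MMR}=O_*(\sigma_{\rm MMR})$. For any other stage, with $\nu_i$ the eigenvalues of $S$,

$$
\mathbb E\|Rx\|^2=\sum_i\frac{\nu_i}{(\nu_i+\lambda)^2}\le\frac1\lambda\sum_i\min\{1,\nu_i/\lambda\}\lesssim\lambda^{-1-p}.
$$

For $p<1$, the last step follows by splitting the sum at $i=\lambda^{-p}$. For $p=1$, it follows from $\sum_i\nu_i<\infty$. Since $\|Rx\|\lesssim1/\lambda$ and $N\lambda^{1-p}\gtrsim1$, for $q\ge2$ we obtain

$$
\mathbb E\|Rx\|^q\lesssim\lambda^{1-p-q}=\frac{N^{q-1}\sigma^q}{(N\lambda^{1-p})^{q/2-1}}\lesssim N^{q-1}\sigma^q. \tag{14}
$$

We check the same moment bound for each summand of $R\tilde S$ and $R\tilde b$.

- For $Rx\otimes x$, and for $Rx\otimes v$ in stages $h1,\varphi1$ and DR, the second factor is bounded.
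- In stage $\varphi3$, $x$ is a function of $A$, and $\mathbb E[\|v\|^q\mid A]$ is bounded.
- In stage $\varphi2$, $\mathbb E\|Rx(W',A)\|^q=\mathbb E[r\|Rx\|^q]$, and $r\le\kappa^2\|\varphi_0\|$ by Equation (1).
- In stage $h2$, the summand is $YRx$. The bound holds if $\mathbb E[|Y|^q\mid Z,A]$ is bounded. In general, splitting at $|Y|=K$ and using Equation (13) gives $\mathbb E\|YRx\|^q\lesssim K^q\lambda^{1-p-q}+\lambda^{1-q}$. So the bound holds with $K\sigma$ in place of $\sigma$.

Lemma (B.2) now gives $d_j=O_*(\sigma_j)$, with an extra factor $\log t$ for stage $h2$ in the general case.

**Uniform bounds.** The choice (5) ensures that $\sigma_j\lesssim\rho_j$ and $\rho_{j^-}/\lambda_j\lesssim\rho_j$. Hence $\epsilon_j=O_*(\rho_j)$, with the same possible logarithm. Each $\rho_j$ is bounded by a negative power of $t$, so $\epsilon_j\to0$ almost surely by Equation (7). Equation (10) then gives almost sure uniform convergence. It also gives the uniform rates, since for these we may take $h_0=f_h$, and $t^{-1/2}\lesssim\rho_{\rm DR}$.

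**Pointwise bound.** It remains to remove the logarithm for DRKPV at a fixed $a$. It arose only from $\zeta=R(\tilde b-b)$ in stage $h2$. Indeed, Equations (8) and (11) and the bounds above give $\|\hat h-h_0-\zeta\|=O_p(\rho_h)$.

Let $V=\mathbb E_a[\phi_{\mathcal{WA}}(W,a)\otimes\phi_{\mathcal{WA}}(W,a)]$. Then $\operatorname{tr}V\le\kappa^4$ and, with $\zeta$ held fixed, $\mathbb E_a[\zeta(W,a)^2]=\|V^{1/2}\zeta\|^2$. Splitting at $|Y|=K$ again, and using $\|RSR\|_{\rm op}\le1/\lambda$,

$$
\mathbb E\|V^{1/2}\zeta\|^2\le\frac{\mathbb E\|YV^{1/2}Rx\|^2}{N}\lesssim\frac{K^2\operatorname{tr}(VRSR)+\lambda^{-1}}{N}\lesssim\frac{K^2}{N\lambda}=K^2\lambda^p\sigma^2\lesssim\rho_h^2 .
$$

The last step holds because $\lambda$ decays polynomially in $t$. By Cauchy–Schwarz, the right side of Equation (2) at $(\hat h,\hat\varphi)$ is $O_p(\rho_h\rho_{\varphi2})$. Adding Equation (12) proves Equation (6). ∎

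## C The hypothesis on $C_{\rm DR}$ cannot be omitted

Let $A$ be uniform on $\{\tfrac15,\tfrac25,\tfrac35,\tfrac45\}$, and let $U$ be Bernoulli with mean $A$ given $A$. Set $Z=W=U$ and $Y=U/A$, so that $\theta(a)=1/(2a)$. Use the kernel $\mathbf 1\{u=u'\}$ for both proxies, and the treatment feature $\phi_{\mathcal A}(a)=\big(1,\tfrac1a,\tfrac1{1-a}\big)$.

Assumptions (2.2) and (3.1) hold, and $Y$ is bounded. The bridge functions

$$
h_0(w,a)=\frac wa,\qquad \varphi_0(z,a)=\frac z{2a}+\frac{1-z}{2(1-a)}
$$

lie in the required spaces. The operators $C_{h1},C_{\varphi1},C_{\varphi3}$ exist because $Z=W$, $\mathbb E_a[Y\phi_{\mathcal Z}(Z)]=\phi_{\mathcal Z}(1)$, and $\phi_{\mathcal A}$ has a constant coordinate. All feature spaces are finite-dimensional and every $S_j$ is invertible, so the source and eigenvalue conditions hold. Thus every hypothesis printed in [1, Theorems 4.1 and 4.2] is satisfied.

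By invertibility, $\hat f_j\to S_j^{-1}b_j$ almost surely for any regularizers tending to zero. For both algorithms, Equation (4) then gives

$$
\hat\theta(a)\longrightarrow\frac1{2a}+\frac1{2a}-\frac{\Pi(a)}{2a^2},
$$

where $\Pi$ is the least-squares projection of the function $a\mapsto a$ onto $\mathcal H_{\mathcal A}$. This limit equals $\theta$ only if $\Pi(a)=a$ at all four points. After multiplying by $a(1-a)$, the cubic $a^2(1-a)$ would agree at four points with a polynomial of degree at most two. This is impossible, so both estimators are inconsistent in this example.
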